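# SEMIPARAMETRIC ASSOCIATION MODELS WITH FINITELY MANY HIDDEN STRATA

Claude

*Autonomous unpublished manuscript*

The odds ratio function of $X$ and $Y$ is preserved by sampling on $X$ or on $Y$, but in general not by an unmeasured confounder or by selection on both variables. We consider finite mixtures of log-bilinear association models with arbitrary unknown marginal distributions in every component. They cover confounders with finitely many levels and selection of Berkson's type. If the scores of $X$ and $Y$ give no mass to hyperplanes, the odds ratio parameters of the components are identified, without proxies and without knowledge of their number. If these parameters are distinct, or ties satisfy an explicit condition, they can also be estimated at rate $n^{-1/2}$ with no smoothness or moment assumptions. For bounded variables a single estimate is then asymptotically normal under unconditional sampling and under convergent designs conditional on $X$ or on $Y$. It attains the semiparametric information bound if the strata overlap. For absolutely continuous covariates and a real outcome whose finitely many values all occur in every stratum, $r^2+1$ values identify a parameter common to $r$ strata, whereas $r^2$ values need not.

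**1. Introduction and outline.** Case-control studies rest on an invariance. If the density of an input $X$ and an output $Y$ is written as

$$p(x,y)=a(x)\,b(y)\exp\psi(x,y), \tag{1.1}$$

then selection on $X$ changes only $a$, selection on $Y$ changes only $b$, and the log-odds ratio function $\psi$ remains. Prentice and Pyke [20] proved that a case-control sample from a logistic model may be analysed like a cohort. Osius [19] extended this to arbitrary random elements sampled at finitely many values of $Y$. His main example is the *log-bilinear* association $\psi=z^T\theta v$ with given scores $z=h_X(x)$ and $v=h_Y(y)$, which contains the generalized linear models with canonical link. For inference with continuous outcomes see [6, 18].

Two classical objections to observational studies lie outside this theory. The population may consist of unrecorded strata which differ in both $X$ and $Y$. And selection may depend on both variables in a way that does not factorize, as in Berkson's hospital example [3]; compare [8]. A confounder with finitely many levels and selection of Berkson's type both lead to

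$$p(x,y)=\sum_{k=1}^r a_k(x)\,b_k(y)\exp(z^T\theta_kv), \tag{1.2}$$

where $r$ and the $2r$ nonnegative functions $a_k,b_k$ are unknown. For $r\ge2$ the odds ratio function of $p$ involves these functions and is no longer parametric.

Our aim is to show that the theory for (1.1) nevertheless extends to (1.2). Suppose that the scores give no mass to hyperplanes. Then the set $\{\theta_1,\dots,\theta_r\}$ is determined by $p$. If the $\theta_k$ are distinct, or their ties satisfy Condition (T) below, they can be estimated at rate $n^{-1/2}$, although $a_k$ and $b_k$ are merely measurable. If the variables are also bounded, we obtain an asymptotically normal estimate with a covariance estimate which is valid under unconditional sampling and under convergent designs conditional on either variable. The values conditioned upon may all be different. For overlapping strata the estimate is efficient. These statements hold at each fixed distribution, and we show that the rate cannot be uniform for $r\ge2$.

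Earlier results on mixtures with nonparametric components use other structures. Under independence within components, two variables do not identify the mixture, whereas three do under a rank condition [1, 13]; efficient estimation of the weights is treated in [10]. Other approaches require symmetric components [5] or regression errors independent of the covariates [16]. Mixtures of parametric copulas with unknown marginals are studied algorithmically in [17], but that class is not preserved by outcome-dependent sampling. A categorical confounder can be removed by means of several conditionally independent measurements [21]. Here only $X$ and $Y$ are observed.

Section 2 introduces the model. In Section 3 identifiability is derived from a linear independence theorem, which also allows unknown analytic scores, and outcomes with finitely many values are treated separately. Section 4 establishes a Lipschitz bound for the parameters and root-$n$ consistency. Normality, invariance, efficiency and lower bounds follow in Section 5. The longer proofs are collected in the Appendix. The *dual* of a statement is obtained by interchanging $X$ and $Y$.

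**2. Hidden strata.** Let $X$ and $Y$ take values in measurable spaces $\Omega_X$ and $\Omega_Y$, with joint distribution $P$ and marginals $\mu$ and $\nu$. A *representation* of $P$ with $r$ strata is a decomposition

$$P=\sum_{k=1}^rP_k,\qquad P_k=e^{\psi_k}\cdot(A_k\otimes B_k), \tag{2.1}$$

with nonzero $\sigma$-finite measures $A_k,B_k$. Thus stratum $k$ has log-odds ratio function $\psi_k$, up to additive terms, and unrestricted marginals. Since $e^{\psi_k}>0$, the densities $a_k=dA_k/d\mu$ and $b_k=dB_k/d\nu$ exist. Every representation therefore yields the $\mu\otimes\nu$-density

$$p=\sum_ka_k\,b_k\,e^{\psi_k}.$$

In the log-bilinear case $\theta_k$ is a $K_X\times K_Y$-matrix, and we write $Z=h_X(X)$, $V=h_Y(Y)$, $E_\theta=\exp(z^T\theta v)$ and $E_k=E_{\theta_k}$.

EXAMPLE 1 (Unmeasured confounder). Let $U\in\{1,\dots,r\}$ be unobserved. Given $U=k$, let $Y$ follow a generalized linear model in $Z$ with canonical link. The distribution of $X$, the slope, the intercept and the base measure of $Y$ may all depend on $k$ in an unknown way. Then (1.2) holds. The absence of effect modification means $\theta_1=\dots=\theta_r$.

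EXAMPLE 2 (Selection on both variables). Let the population satisfy (1.1), and let a unit be observed with unknown probability $\pi(x,y)$. If $\pi$ is a sum of $r$ nonnegative products, the observed distribution satisfies (2.1) with all $\psi_k=\psi$. Admission to a hospital for either of two independent reasons gives $\pi=u(x)+[1-u(x)]u'(y)$, so that $r=2$. Further instances are the unlabelled union of a cohort and a case-control sample, and sampling with unknown fractions from finitely many unknown rectangles. Such a selection applied to Example 1 again yields (1.2).

**3. Identification.** A function has *finite rank* if it is a finite sum of products $f(x)g(y)$ of measurable functions. It is *nowhere additive* if there is no rectangle of positive $\mu\otimes\nu$-measure on which it agrees almost everywhere with a function $f(x)+g(y)$.

THEOREM 1 (Independence). *Let $\psi_1,\dots,\psi_L$ and $s_1,\dots,s_L$ have finite rank, and let $\psi_k-\psi_l$ be nowhere additive for $k\ne l$. If $\sum_ks_ke^{\psi_k}=0$ almost everywhere, then every $s_k$ vanishes almost everywhere.*

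The proof is in Appendix A.1. The closest earlier result known to us belongs to Kähler geometry. Extending work of Umehara [22], Cheng, Di Scala and Yuan ([7], Theorem 2.1) proved the counterpart for two terms and Hermitian forms in holomorphic germs. Our reduction to two terms is a standard device of differential algebra; compare [2]. Theorem 1 needs no regularity of the functions or the measures.

Subtracting two representations and collecting equal $\psi_k$ gives the following consequence.

THEOREM 2 (Uniqueness). *Let $\Psi$ be a family of functions of finite rank whose pairwise differences are nowhere additive. For each $\psi\in\Psi$ the measure $\sum_{k:\psi_k=\psi}P_k$ is the same in all representations of $P$ with $\psi_k\in\Psi$, whatever their number of strata. In particular $P$ determines the set $\{\psi_1,\dots,\psi_r\}$, and a representation with distinct $\psi_k$ is unique up to order.*

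For log-bilinear association we assume:

CONDITION (H). The distributions of $Z$ and $V$ give no mass to affine hyperplanes.

For independent $Z,Z',V,V'$ with these distributions and a matrix $t\neq0$, Condition (H) implies

$$(Z-Z')^Tt\,(V-V')\ne0\quad\text{almost surely}. \tag{3.1}$$

Hence $z^Ttv$ is nowhere additive and Theorem 2 applies. Under Condition (H) the odds ratio parameters are thus identified in both examples. If they are distinct in Example 1, so is the distribution of $(X,Y,U)$, up to the labels of $U$.

The scores need not be known. Let $\mu$ and $\nu$ have Lebesgue densities on connected open sets, and fix reference values $x^\circ,y^\circ$. Then Theorem 2 applies to the family of *all* real-analytic functions of finite rank which vanish for $x=x^\circ$ and for $y=y^\circ$. Indeed, if such a function is additive on a rectangle of positive measure, its cross differences vanish identically. This family is a continuous version of Goodman's RC association models [11], with unknown scores and unknown order.

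Finiteness of $r$ is essential: on $[0,1]^2$ the series $e^{xy}=\sum_kx^ky^k/k!$ is a countable mixture of independent strata.

Condition (H) excludes the designs of [19], in which $Y$ takes finitely many values. Here enough values still give identification (cf. Appendix A.2).

THEOREM 3 (Finitely many outcome values). *Let $Z$ have a Lebesgue density and let $Y$ take $N$ values with distinct real scores. Consider log-bilinear representations with at most $r$ strata, in each of which all $N$ values have positive probability.*

(a) *If $N>r(2r-1)$, then $P$ determines the set of the $\theta_k$.*

(b) *Among representations in which all $\theta_k$ are equal, $P$ determines their common value if $N>r^2$.*

(c) *The conclusion of* (b) *can fail for $N=r^2$.*

For $r=1$, part (b) is the familiar fact that cases and controls suffice. Under Berkson's selection, five outcome levels suffice.

**4. Estimation.** From now on the association is log-bilinear, $\Omega_X=\mathbb R^{d_X}$, $\Omega_Y=\mathbb R^{d_Y}$, and $h_X,h_Y$ are smooth. This covers measurable scores on standard Borel spaces, since $x$ may be replaced by $(h_X(x),\iota(x))$ with a Borel injection $\iota$ into $[0,1]$.

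Collect the $G$ distinct values among $\theta_1,\dots,\theta_r$ in $\vartheta=(\vartheta_1,\dots,\vartheta_G)\in\mathbb R^q$, where $q=GK_XK_Y$. The $r_g$ strata with $\theta_k=\vartheta_g$ form the *group* $g$. We write $k\in g$ or $g=g(k)$.

CONDITION (T). For each group $g$:

(i) the $a_k$, $k\in g$, are linearly independent, and so are the $b_k$, $k\in g$;

(ii) if $z^Ttv\sum_{k\in g}a_kb_k=\sum_{k\in g}(\dot a_kb_k+a_k\dot b_k)$ almost everywhere for measurable $\dot a_k(x),\dot b_k(y)$, then $t=0$.

Under Condition (H) this *always holds if the $\theta_k$ are distinct*, by (3.1). In general, (ii) states that for $t\neq0$ the tensor $\sum_{k,i,j}t_{ij}\,(z_ia_k)\otimes(v_jb_k)$ does not vanish when its factors are taken modulo the spans of the $a_k$ and of the $b_k$. Hence Condition (T) depends only on the linear relations among the $a_k,z_ia_k$ and among the $b_k,v_jb_k$.

Given Condition (H) and (i), it suffices for (ii) that the functions $a_k,z_ia_k$ of each group be linearly independent. The identity in (ii) then forces multiplication by $(tv)_i$ to preserve the span of the $b_k$. So $(tv)_i$ satisfies a polynomial equation on a set of positive measure, and $t=0$. An exception to (ii) is $\sum_k a_kb_k=1+z+v$ with real scores.

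4.1. *Sampling schemes.* We observe $n$ independent pairs with empirical distribution $\mathbb P_n$ and put $\bar P_n=E\,\mathbb P_n$. Under *unconditional* sampling the pairs have distribution $P$. Under sampling *conditional on $Y$* we fix versions of the $b_k$ and design points $y_1,\dots,y_n$ with $\int p(x,y_i)\,d\mu(x)=1$, and we draw $X_i$ from the $\mu$-density $p(\cdot,y_i)$. If $\nu_n$ is the empirical distribution of the design, then

$$\bar P_n=\sum_kE_k\cdot(A_k\otimes b_k\nu_n) \tag{4.1}$$

again has the form (2.1), with the same $\theta_k$. Here $\nu$ is the limit of the design and need not be the distribution of $Y$ in the population. Sampling *conditional on $X$* is dual.

CONDITION (S). Under sampling conditional on $Y$, the distribution of $(X,Y,b_1(Y),\dots,b_r(Y))$ under $\bar P_n$ converges weakly to that under $P$. The dual holds under sampling conditional on $X$.

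This is true for almost every design sequence drawn from $\nu$. For bounded variables and continuous $b_k$ it is true whenever $\nu_n\to\nu$ weakly.

4.2. *Stability.* Fix an integer $m>\max(d_X,d_Y)/2$. For a signed measure $Q$ with Fourier transform $\mathcal FQ$ let

$$\|Q\|^2=\iint|\mathcal FQ(\omega,\omega')|^2(1+|\omega|^2)^{-m}(1+|\omega'|^2)^{-m}\,d\omega\,d\omega'.$$

This is the dual norm of the tensor product $\mathcal H=\mathcal H_X\otimes\mathcal H_Y$ of the Sobolev spaces of order $m$. Point masses have bounded norm, so $\|\mathbb P_n-\bar P_n\|=O_P(n^{-1/2})$ under all three schemes.

Let $\mathcal M(r',G')$, for $G'\le r'$, consist of the probability measures represented with at most $r'$ strata and at most $G'$ distinct parameters. Their marginals are arbitrary and their parameters need not lie in a bounded set.

THEOREM 4 (Stability). *Under Conditions* (H) *and* (T) *there are $\delta,C>0$ with the following properties.*

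(a) *If $r'\le r$, and $r'<r$ or $G'<G$, then $\mathcal M(r',G')$ has distance at least $\delta$ from $P$.*

(b) *Every $Q\in\mathcal M(r,G)$ with $\|Q-P\|<\delta$ has exactly $G$ distinct parameters. They can be arranged in a vector $\vartheta(Q)$ so that $\vartheta(P)=\vartheta$ and, for any two such measures,*

$$|\vartheta(Q)-\vartheta(Q')|\le C\,\|Q-Q'\|.$$

The proof is in Appendix A.3. We now apply the minimum distance method [24]. Let $(\hat r,\hat G)$ be the lexicographically first pair for which $\mathcal M(\hat r,\hat G)$ has distance at most $n^{-1/4}$ from $\mathbb P_n$. It exists because $\mathbb P_n\in\mathcal M(n,1)$. From a fixed countable dense subset of $\mathcal M(\hat r,\hat G)$ choose $\hat Q$ attaining this distance up to $1/n$. Let $\hat\vartheta$ consist of its distinct parameters.

THEOREM 5 (Root-$n$ consistency). *Under Conditions* (H), (T) *and* (S), *and for each sampling scheme, $(\hat r,\hat G)=(r,G)$ with probability tending to one, and $\hat\vartheta-\vartheta=O_P(n^{-1/2})$ after relabelling.*

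Indeed, $\bar P_n\in\mathcal M(r,G)$ and $\|\bar P_n-P\|\to0$, so Theorem 4(a) gives the first assertion. On that event $\|\hat Q-\bar P_n\|\le2\|\mathbb P_n-\bar P_n\|+1/n$, and Theorem 4(b) gives the second.

**5. Asymptotic normality.** Two further conditions will be used.

CONDITION (B). $X$ and $Y$, including the design points, lie in bounded sets.

CONDITION (O). The functions $a_k$ and $b_k$ are bounded away from zero.

Given Condition (B), the latter is an overlap condition: the probability of each stratum given $X$, and given $Y$, is bounded away from zero.

Let $w_k=a_kb_kE_k/p$. For $t=(t_1,\dots,t_G)\in\mathbb R^q$ and bounded functions $u_k,u_k'$ put

$$\sigma_k=z^Tt_{g(k)}v+u_k(x)+u_k'(y),\qquad \sigma=\sum_kw_k\sigma_k. \tag{5.1}$$

Up to centring, $\sigma$ is the score of the submodel proportional to $\sum_ke^{\varepsilon\sigma_k}P_k$, whose parameter is $\vartheta+\varepsilon t$. The semiparametric information matrix $\mathbf I$ is defined by $t^T\mathbf It=\inf_{u,u'}E\sigma^2$; compare [23], Chapter 25.

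We do not estimate the efficient score. Instead we look for a function of small variance whose mean is nearly $\vartheta(Q)$ for all plausible $Q$. This is related to minimax linear estimation [15], and the use of a small pilot sample goes back to [4].

Draw at random a pilot subsample of size $\lceil n^{0.9}\rceil$, with empirical distribution $\mathbb P_n'$, and compute $\hat r,\hat G,\hat\vartheta$ from it. Put

$$\mathcal C_n=\{Q\in\mathcal M(\hat r,\hat G):\|Q-\mathbb P_n'\|<n^{-0.4}\},$$

and arrange the parameters $\vartheta(Q)$ so as to be closest to $\hat\vartheta$. Call $\varphi=c+\varphi_0$, with $c\in\mathbb R^q$ and $\varphi_0\in\mathcal H^q$, *admissible* if

$$\|\varphi_0\|_{\mathcal H}<\log n,\qquad\sup_{Q\in\mathcal C_n}\Big|\int\varphi\,dQ-\vartheta(Q)\Big|<n^{-0.6}. \tag{5.2}$$

From a fixed countable dense set choose an admissible $\hat\varphi$ which minimizes the trace of its pilot sample covariance up to $1/n$. If this prescription is undefined, put $\hat\varphi=0$. Let $\tilde\vartheta$ and $\hat\Sigma$ be the sample mean and sample covariance of $\hat\varphi$ over the remaining observations. The construction does not refer to the sampling scheme.

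THEOREM 6 (Normality, invariance and efficiency). *Assume Conditions* (H), (T), (S) *and* (B). *Under each of the three sampling schemes the following holds after relabelling.*

(a) *$\hat\Sigma$ and $\hat\Sigma^{-1}$ are bounded in probability, and*

$$\sqrt n\,\hat\Sigma^{-1/2}(\tilde\vartheta-\vartheta)\xrightarrow{\ \mathcal L\ }N(0,\mathbb I).$$

(b) *If Condition* (O) *holds too, then $\mathbf I$ is positive definite and $\hat\Sigma\to\mathbf I^{-1}$ in probability. Under unconditional sampling $\tilde\vartheta$ is then asymptotically linear with the efficient influence function.*

The proof is in Appendix A.4. Thus, with hidden strata too, a sample conditional on $Y$ may be analysed exactly like a sample conditional on $X$.

The next result shows that Condition (T)(ii) is needed and that the rate is not uniform for $r\geq2$ (cf. Appendix A.5). Call two distributions *$n$-indistinguishable* if their $n$-fold products have total variation distance at most $1/2$.

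THEOREM 7 (Lower bounds). *In each of the following cases there is $c>0$ such that the assertion holds for all large $n$.*

(a) *If Conditions* (H), (B), (O) *and* (T)(i) *hold but* (T)(ii) *fails, then $P$ is $n$-indistinguishable from a member of $\mathcal M(r,G)$ whose parameter is at distance at least $cn^{-1/4}$ from $\vartheta$.*

(b) *On $[0,1]^2$, with scores $z=x$ and $v=y$, there are two $n$-indistinguishable members of $\mathcal M(r,1)$ with positive Lebesgue densities whose parameters differ by $cn^{-1/(4r-2)}$.*

The exponent in (b) also occurs for parametric mixtures [14]. We do not claim that it is sharp here.

**6. Discussion.** The usual justification of odds ratios is that unknown factors $a(x)b(y)$ cancel in a cross-product ratio. A sum of such factors does not cancel. For scores satisfying Condition (H), however, no finite sum can imitate a change of a log-bilinear association. Under the conditions of Theorem 6 this algebraic fact leads to root-$n$ confidence regions which do not depend on the sampling scheme.

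The conclusions rest on the form of the association within strata, and Theorem 7 shows that the information may be small. Our estimates are defined by infinite-dimensional optimization problems, and no practical algorithm is offered. For finitely many outcome values we have proved identification only. The exact uniform rate, and efficiency without Conditions (B) and (O), remain open.

## APPENDIX: PROOFS

**A.1. Proof of Theorem 1 (independence).** A *$d$-cell* is an embedded real-analytic submanifold of a Euclidean space which is analytically isomorphic to $(0,1)^d$. A $0$-cell is a point.

LEMMA A.1. *Let $\kappa$ be a finite Borel measure on $\mathbb R^D$. Up to a null set, $\mathbb R^D$ is covered by countably many Borel sets $S$ of positive measure, each contained in a cell $M$ with the following property: an analytic function on $M$ which vanishes on a subset of $S$ of positive measure vanishes on $M$.*

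PROOF. For $d=0,\dots,D$ in turn, choose a countable union $U_d$ of $d$-cells which maximizes $\kappa(U_0\cup\dots\cup U_d)$. The maximum is attained by the union of a maximizing sequence, and for $d=D$ it is the total mass. The set $R_d=U_d\setminus(U_0\cup\dots\cup U_{d-1})$ meets every $(d-1)$-cell in a null set. Take for $S$ the nonnull intersections of $R_d$ with the cells of $U_d$.

Let $f\not\equiv0$ be analytic on a $d$-cell. At each zero of $f$, some partial derivative of order $\ge0$ vanishes and has nonzero gradient. By the implicit function theorem the zeros lie in countably many $(d-1)$-cells. $\square$

PROOF OF THEOREM 1. Collect the finitely many functions of $x$ occurring in the $s_k$ and $\psi_k$ in a vector $\xi$, and those of $y$ in a vector $\eta$. Then $s_k$ and $\psi_k$ are bilinear forms in $(\xi,\eta)$. Apply Lemma A.1 to the distributions of $\xi$ and $\eta$, and fix resulting sets $S\subset M$ and $S'\subset M'$. By Fubini's theorem and the lemma, applied first in $\xi$ and then in $\eta$, the relation $\sum s_ke^{\psi_k}=0$ holds on all of $M\times M'$. No difference $\psi_k-\psi_l$ is additive there. It suffices to show that all $s_k$ vanish on $M\times M'$.

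Identify the cells with cubes, and let $\mathcal R$ be the ring of finite sums $\sum f_i(\xi)g_i(\eta)$ with analytic factors. Suppose that the $e^{\psi_k}$ satisfy a nontrivial linear relation over $\mathcal R$. Choose one with the fewest nonzero coefficients, again denoted by $s_k$. At least two are nonzero, say $s_1$ and $s_2$.

As $\psi=\psi_2-\psi_1$ is not additive, there are a derivative $\partial=\partial/\partial\xi_i$ and a point $\xi^\circ$ such that $\gamma=\partial\psi(\xi^\circ,\cdot)$ is not constant. Differentiate the relation and eliminate $e^{\psi_1}$. The result is a shorter relation, so its coefficients vanish. The coefficient of $e^{\psi_2}$ gives

$$s_1s_2\,\partial\psi=s_2\,\partial s_1-s_1\,\partial s_2. \tag{A.1}$$

The function $\gamma$ is transcendental over $\mathbb R$. By Chevalley's theorem, a valuation of a field extends to every larger field ([9], Section 3.1). Extend the valuation $-\deg$ of $\mathbb R(\gamma)$ to the field of quotients of analytic functions on $M'$. We obtain a valuation $\operatorname{val}$, with values in an ordered abelian group, which is trivial on $\mathbb R$ and satisfies $\operatorname{val}\gamma<0$.

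For $0\ne s\in\mathcal R$ let $L_s$ be the finite-dimensional span of the sections $s(\xi,\cdot)$. Elements with distinct values are linearly independent, so $\operatorname{val}$ has a minimum $W(s)$ on $L_s\setminus\{0\}$. The elements of larger value, together with $0$, form a proper subspace. A nonzero linear form annihilating this subspace, applied to $s(\xi,\cdot)$, gives a nonzero analytic function of $\xi$. Hence $\operatorname{val}s(\xi,\cdot)=W(s)$ on a dense open set of $\xi$. Moreover the sections of $\partial s$ lie in $L_s$.

Choose $\xi$ in the dense open sets belonging to $s_1$, $s_2$ and $\partial\psi$. At this $\xi$ the right side of (A.1) has value at least $W(s_1)+W(s_2)$. The left side has value $W(s_1)+W(s_2)+W(\partial\psi)$. Since $W(\partial\psi)\le\operatorname{val}\gamma<0$, this is a contradiction. $\square$

**A.2. Proof of Theorem 3.** Suppose that $\theta^*$ occurs in one representation and not in another. Let $v_1,\dots,v_N$ be the scores. Subtraction gives

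$$\sum_{k=1}^Lc_k(x)\,b_{kj}\exp(v_jz^T\theta_k)=0,\qquad j=1,\dots,N,$$

almost everywhere, where $L\le2r$, $c_k=\pm a_k$ and $b_{kj}>0$. On a set of positive measure the $N$ sums $\sum_{k:\theta_k=\theta^*}c_k(x)b_{kj}$ are all nonzero.

The entries of the matrix $(b_{kj}\exp(v_jz^T\theta_k))$ are exponential sums in $z$. By Cramer's rule there are vectors of exponential sums which lie in its kernel for all $z$ and span it for Lebesgue-almost all $z$. A real linear combination of them agrees with $c(x)$ at one point of the above set. We may therefore replace the $c_k$ by exponential sums such that

$$\sum_\theta\exp(v_jz^T\theta)\,e_{\theta j}(z)\equiv0,\qquad e_{\theta j}=\sum_{k:\theta_k=\theta}c_kb_{kj},\qquad e_{\theta^*j}\not\equiv0 \tag{A.2}$$

for every $j$. Restrict to a line $z=\tau u$ on which distinct frequencies, and distinct $\theta$, remain distinct. Call the largest frequency of a nonzero exponential sum in $\tau$ its degree.

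The degree takes at most $d$ values on a $d$-dimensional space. For each $\theta$ and each degree $\delta$ occurring in the span of $\{c_k:\theta_k=\theta\}$, draw the line $v\mapsto v\,u^T\theta+\delta$. There are at most $2r$ such lines. In (A.2) the largest degree must occur in two terms, so two lines of different slopes meet above each $v_j$. Hence $N\le r(2r-1)$. In case (b) there are two slopes with at most $r$ lines each, and $N\le r^2$.

For (c) let $z\in[0,1]$ and $v=i+rl$ with $i,l\in\{0,\dots,r-1\}$. Consider the density proportional to

$$e^{zrl}=e^{zv}\,e^{-zi}.$$

For small $\varepsilon>0$, the function $e^{zrl}$ is a combination of the $r$ positive functions $1\{l=k\}+\varepsilon$ with positive coefficients $a_k(z)$. The same holds for $e^{-zi}$ and the functions $1\{i=k\}+\varepsilon$. So both $\theta=0$ and $\theta=1$ are possible. $\square$

**A.3. Proof of Theorem 4 (stability).** We use standard properties of Sobolev spaces. Elements of $\mathcal H$ are continuous with $\sup|\varphi|\le C\|\varphi\|_{\mathcal H}$, and $\|\varphi\varphi'\|_{\mathcal H}\le C\|\varphi\|_{\mathcal H}\|\varphi'\|_{\mathcal H}$. The duals $\mathcal H^*,\mathcal H_X^*,\mathcal H_Y^*$ are Hilbert spaces of distributions, and $\|\alpha\otimes\beta\|=\|\alpha\|\|\beta\|$. Multiplication by a function in $C_c^\infty$ is bounded on these spaces. Weak convergence of finite positive measures implies convergence in norm, and for probability measures the two are equivalent.

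We first show that the parameters depend continuously on the distribution.

LEMMA A.2. *Let $Q_n\in\mathcal M(r',G')$ converge weakly to $P$. Then $r'\ge r$ and $G'\ge G$. If $(r',G')=(r,G)$, then for large $n$ the representation of $Q_n$ has exactly $G$ groups. They can be labelled so that group $g$ has $r_g$ strata, its parameter tends to $\vartheta_g$, and the sum of its strata tends weakly to $\sum_{k\in g}P_k$.*

PROOF. It suffices to argue along subsequences. By tightness each stratum $R_n\le Q_n$, with parameter $\theta^{(n)}$, may be assumed to converge weakly to some $R\le P$. Suppose $R\ne0$, and put $\Delta_\theta=(z-z')^T\theta(v-v')$. Interchanging $y$ and $y'$ shows that

$$\int\exp(-\Delta_{\theta^{(n)}})\,d(R_n\otimes R_n)=R_n(\Omega_X\times\Omega_Y)^2\le1.$$

Assume $|\theta^{(n)}|\to\infty$ and $\theta^{(n)}/|\theta^{(n)}|\to t$. The inequality then gives $(R\otimes R)(\Delta_t<0)=0$. Let $f$ be the $\mu\otimes\nu$-density of $R$. By two applications of the Cauchy–Schwarz inequality, the set on which $f(x,y)f(x',y')f(x,y')f(x',y)>0$ has positive measure. It is invariant under the interchange, which reverses the sign of $\Delta_t$. So $\Delta_t=0$ almost everywhere on it, contrary to (3.1).

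We may thus assume $\theta^{(n)}\to\theta$. The product measures $E_{\theta^{(n)}}^{-1}R_n$ converge vaguely to $E_\theta^{-1}R$, which is therefore a product measure. Hence the nonzero limits form a representation of $P$. By Theorem 2 and Condition (T)(i), at least $r_g$ of them have parameter $\vartheta_g$, for each $g$. All assertions follow by counting. $\square$

This proves Theorem 4(a). For (b) we have to avoid those $x$ at which the conditional distributions in the strata are linearly dependent. Note that each $b_k$ is essentially bounded on bounded sets, since $b_k(y)\int E_k(x,y)\,dA_k(x)\le1$.

LEMMA A.3. *Let $K\subset\Omega_X$ be compact and $T\subset\Omega_Y$ bounded and measurable. Let $T_j\subset T$ increase with $\nu(T\setminus T_j)\to0$. Put $e_c(x,y)=\sum_kc_kE_k(x,y)b_k(y)$. There are $j$ and $C$ such that for all $x\in K$ and $c\in\mathbb R^r$*

$$\operatorname*{ess\,sup}_{y\in T}|e_c(x,y)|\le C\int_{T_j}|e_c(x,y)|\,d\nu(y).$$

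PROOF. We use Cartan's theorem on the closure of modules ([12], Section II.D). Let $F_1,\dots,F_L$ be holomorphic $\mathbb C^r$-valued functions on a ball about $z^\circ$. There are a neighbourhood of $z^\circ$ and a constant $C$ with the following property. If $F$ is holomorphic and bounded on the ball, and its germ at $z^\circ$ lies in the module generated by the germs of the $F_l$, then $F=\sum h_lF_l$ on that neighbourhood with $|h_l|\le C\sup|F|$.

For measurable $S$ contained in some $T_j$, the function

$$F_S(z)=\Big(\int_S\exp(z^T\theta_kv)\,b_k\,d\nu\Big)_{k\le r}$$

is entire, and $|F_S|\le C\nu(S)$ on the ball. The ring of holomorphic germs is Noetherian, so finitely many $F_{S_l}$ generate the module spanned by all $F_S$. Choose $j$ with all $S_l\subset T_j$. For $z=h_X(x)$ near $z^\circ$ we get

$$\Big|\int_Se_c\,d\nu\Big|=|c^TF_S(z)|\le C\nu(S)\sum_l|c^TF_{S_l}(z)|\le C\nu(S)\int_{T_j}|e_c|\,d\nu.$$

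As $S$ is arbitrary, the assertion holds locally in $z$. Compactness of $h_X(K)$ completes the proof. $\square$

A *window* is a pair of functions $\chi\in C_c^\infty(\Omega_X)$, $\chi'\in C_c^\infty(\Omega_Y)$ with values in $[0,1]$ such that $a_k^\circ=\chi a_k$ and $b_k^\circ=\chi'b_k$ satisfy:

(W1) for every $x\in\operatorname{supp}\chi$ the $r$ functions $E_k(x,\cdot)b_k^\circ$ are linearly independent modulo $\nu$-null sets, and dually;

(W2) Condition (T) holds for $a_k^\circ,b_k^\circ$.

LEMMA A.4. *There are windows $(\chi_j,\chi_j')$, $j\ge1$, with $\chi_{j+1}=1$ on $\operatorname{supp}\chi_j$, and dually. Under Condition* (B) *they can be chosen to tend to $1$ almost everywhere.*

PROOF. The linear relations satisfied by finitely many functions on increasing sets form decreasing finite-dimensional spaces, so they stabilize. Hence Condition (T) remains true after restriction to large open balls $U,U'$. Under Condition (B), let these contain the ranges of $X$ and $Y$.

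Let $O$ be the set of $x\in U$ for which the $E_k(x,\cdot)b_k$ are independent on $U'$. Their Gram matrix is continuous in $x$, so $O$ is open. On $U\setminus O$ select a measurable unit vector $c(x)$ in its kernel. Theorem 1 gives $\sum_{k\in g}c_k(x)b_k(y)=0$ almost everywhere on $(U\setminus O)\times U'$ for every $g$. By Condition (T)(i), $\mu(U\setminus O)=0$.

Define $O'$ dually. Choose nested $\chi_j\in C_c^\infty(O)$ and $\chi_j'\in C_c^\infty(O')$ increasing to the indicators of $O$ and $O'$. Then (W2) holds for large $j$ by stabilization. Apply Lemma A.3 with $K=\bar U$, $T=U'$ and $T_j=\{\chi_j'>0\}$. For large $j$ and all $x\in\bar U$, a relation on $T_j$ extends to $U'$. Together with the dual this gives (W1). $\square$

Fix a window and put $A_k^\circ=a_k^\circ\mu$, $B_k^\circ=b_k^\circ\nu$. Let $\Lambda$ be the Hilbert space of triples $(t,\alpha,\beta)$ with $t\in\mathbb R^q$, $\alpha_1,\dots,\alpha_r\in\mathcal H_X^*$ supported in $\operatorname{supp}\chi$, and $\beta_1,\dots,\beta_r\in\mathcal H_Y^*$ supported in $\operatorname{supp}\chi'$. The map

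$$F:\Lambda\to\mathcal H^*,\qquad F(t,\alpha,\beta)=\sum_kE_{t_{g(k)}}\cdot(\alpha_k\otimes\beta_k),$$

is smooth. At $\lambda^\circ=(\vartheta,A^\circ,B^\circ)$ it has the value $\chi\chi'P$ and the derivative

$$D(t,\alpha,\beta)=\sum_kE_k\cdot\big[z^Tt_{g(k)}v\,(A_k^\circ\otimes B_k^\circ)+\alpha_k\otimes B_k^\circ+A_k^\circ\otimes\beta_k\big].$$

The derivative vanishes on the *trivial directions*

$$t=0,\qquad\alpha_k=\sum_lc_{kl}A_l^\circ,\qquad\beta_l=-\sum_kc_{kl}B_k^\circ,$$

where $c_{kl}=0$ unless $g(k)=g(l)$. By (W2) there are $f_l,f_l'\in C_c^\infty$ with $A_k^\circ(f_l)=B_k^\circ(f_l')=\delta_{kl}$ whenever $g(k)=g(l)$. The closed subspace

$$\Lambda_0=\{(t,\alpha,\beta):\alpha_k(f_l)=0\text{ whenever }g(k)=g(l)\}$$

is complementary to the trivial directions.

LEMMA A.5. (a) *If $D(t,\alpha,\beta)=\chi\chi'hP$ with $h\in L^1(P)$, then $\alpha_k=\chi\dot a_k\mu$ and $\beta_k=\chi'\dot b_k\nu$ for integrable functions $\dot a_k,\dot b_k$.*

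(b) *There is $c>0$ with $\|D\lambda\|\ge c\|\lambda\|$ for all $\lambda\in\Lambda_0$.*

PROOF. By (W1), near each point of $\operatorname{supp}\chi$ there are $r$ test functions of $y$ whose integrals against the measures $E_k(x,\cdot)B_k^\circ$ form an invertible matrix, smooth in $x$. Inversion and a partition of unity yield $\zeta_l\in C_c^\infty(\Omega_X\times\Omega_Y)$ with

$$\int\zeta_l(x,y)E_k(x,y)\,dB_k^\circ(y)=\delta_{kl}\qquad\text{for }x\text{ near }\operatorname{supp}\chi.$$

Multiply $\rho=D(t,\alpha,\beta)$ by $\zeta_l$ and integrate out $y$. The result $\rho_l\in\mathcal H_X^*$ satisfies $\|\rho_l\|\le C\|\rho\|$ and

$$\alpha_l=\rho_l-\sum_ku_{lk}A_k^\circ, \tag{A.3}$$

where

$$u_{lk}(x)=\beta_k\big(\zeta_l(x,\cdot)E_k(x,\cdot)\big)+\int\zeta_lE_k\,z^Tt_{g(k)}v\,dB_k^\circ .$$

The functions $u_{lk}$ and their gradients are bounded by $C(|t|+\|\beta\|)$. Equation (A.3) and its dual prove (a).

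Suppose that $D\lambda_n\to0$ for unit vectors $\lambda_n\in\Lambda_0$. By the Arzelà–Ascoli theorem the $u_{lk}$, their duals and $t$ converge uniformly along a subsequence. By (A.3), $\lambda_n$ then converges in norm to a unit vector $(t,\alpha,\beta)\in\Lambda_0$ in the kernel of $D$. Its components have densities by (a), so Theorem 1 gives for each $g$

$$\sum_{k\in g}\big[z^Tt_gv\,(A_k^\circ\otimes B_k^\circ)+\alpha_k\otimes B_k^\circ+A_k^\circ\otimes\beta_k\big]=0.$$

Now (W2) yields $t_g=0$. Integration against $f_l$ yields $\beta_l=0$, and independence of the $B_k^\circ$ yields $\alpha_k=0$. This contradiction proves (b). $\square$

Let $D_\lambda$ be the derivative of $F$ at $\lambda$, restricted to $\Lambda_0$. By Lemma A.5(b) it has a left inverse $L_\lambda=(D_\lambda^*D_\lambda)^{-1}D_\lambda^*$ which is continuous near $\lambda^\circ$. For $\lambda,\lambda'\in\lambda^\circ+\Lambda_0$ near $\lambda^\circ$, Taylor's formula gives

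$$\begin{aligned}\|F(\lambda')-F(\lambda)-D_\lambda(\lambda'-\lambda)\|&\le C\|\lambda'-\lambda\|^2,\\ \|\lambda'-\lambda\|&\le C\|F(\lambda')-F(\lambda)\|.\end{aligned} \tag{A.4}$$

PROOF OF THEOREM 4(b). Let $Q\in\mathcal M(r,G)$ be close to $P$, and label its groups as in Lemma A.2. Let $S$ be the sum of the strata in group $g$, multiplied by $\chi\chi'/E_{\vartheta_g(Q)}$. Then $S$ is a sum of $r_g$ product measures and tends in norm to $\sum_{k\in g}A_k^\circ\otimes B_k^\circ$ as $Q\to P$. Hence the matrix $J=(S(f_k\otimes f_l'))_{k,l\in g}$ tends to the identity. Put

$$\alpha_k=\sum_{l\in g}(J^{-1})_{lk}\,S(\cdot\otimes f_l'),\qquad\beta_k=S(f_k\otimes\cdot).$$

Since $S$ has rank at most $r_g$, we have $S=\sum_{k\in g}\alpha_k\otimes\beta_k$, and $\alpha_k(f_l)=\delta_{kl}$. Thus $\lambda(Q)=(\vartheta(Q),\alpha,\beta)$ lies in $\lambda^\circ+\Lambda_0$, tends to $\lambda^\circ$ as $Q\to P$, and satisfies $F(\lambda(Q))=\chi\chi'Q$. By (A.4),

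$$|\vartheta(Q)-\vartheta(Q')|\le\|\lambda(Q)-\lambda(Q')\|\le C\|Q-Q'\|. \qquad\square \tag{A.5}$$

**A.4. Proof of Theorem 6.** Let $R_n$ be the expectation, given the choice of the pilot indices, of the empirical distribution of the remaining observations. Like (4.1), it lies in $\mathcal M(r,G)$ and has the same $\theta_k$. Its total variation distance from $\bar P_n$ tends to zero. The variance bounds for independent sampling and for sampling without replacement give $\|\mathbb P_n'-R_n\|=O_P(n^{-0.45})$.

As in the proof of Theorem 5, the pilot estimates are consistent. We work on an event of probability tending to one on which $(\hat r,\hat G)=(r,G)$, Theorem 4 applies throughout $\mathcal C_n$, and $\|\mathbb P_n'-R_n\|<n^{-0.4}/2$. Let $\Sigma_n$ be the covariance matrix of $\hat\varphi$ under $R_n$.

*Upper bound.* Call $\varphi=\chi\chi'\gamma$ a *gradient* if $(\chi,\chi')$ is a window and $\gamma\in\mathcal H^q$, viewed as a linear map on $\mathcal H^*$, satisfies $\gamma D=\Pi$, where $\Pi(t,\alpha,\beta)=t$. Gradients exist, as $\gamma=\Pi L_{\lambda^\circ}$ shows. For a given gradient put $\lambda_n=\lambda(R_n)$ and

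$$\gamma_n=\gamma+(\Pi-\gamma D_{\lambda_n})L_{\lambda_n}.$$

Then $\gamma_nD_{\lambda_n}=\Pi$ on $\Lambda_0$, and $\gamma_n\to\gamma$ in probability. Let $\varphi_n=c_n+\chi\chi'\gamma_n$, with $c_n$ chosen so that $\int\varphi_n\,dR_n=\vartheta$. By (A.4) and (A.5), uniformly in $Q\in\mathcal C_n$,

$$\int\varphi_n\,dQ-\vartheta(Q)=\gamma_n[F(\lambda(Q))-F(\lambda_n)]-\Pi[\lambda(Q)-\lambda_n]=O_P(n^{-0.8}).$$

So $\varphi_n$ is admissible with probability tending to one. For admissible functions the covariances under $\mathbb P_n'$ and $R_n$ differ uniformly by $O_P(n^{-0.45}\log^2n)$, because $\mathcal H$ is an algebra. Hence

$$\operatorname{tr}\Sigma_n\le\operatorname{tr}\operatorname{Cov}_P(\varphi)+o_P(1)\qquad\text{for every gradient }\varphi. \tag{A.6}$$

*Perturbations.* In (5.1) let $t$ be bounded, and let $u_k,u_k'$ be measurable and bounded by $C\log n$. Put $\varepsilon=n^{-1/2}$. The probability measure $Q$ proportional to $\sum_ke^{\varepsilon\sigma_k}w_kR_n$ lies in $\mathcal C_n$ for large $n$ and has parameter $\vartheta+\varepsilon t$. Its $R_n$-density is $1+\varepsilon(\sigma-\int\sigma\,dR_n)+O(\varepsilon^2\log^2n)$. Applying (5.2) to $Q$ and to $R_n$, we get, uniformly in these $\sigma$,

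$$\operatorname{Cov}_{R_n}(\hat\varphi,\sigma)=t+O(n^{-0.1}). \tag{A.7}$$

PROOF OF (a). Take $u=u'=0$ and a unit vector $t$ in (A.7). The Cauchy–Schwarz inequality bounds $t^T\Sigma_nt$ away from zero, uniformly in $t$. By (A.6), $\Sigma_n$ is bounded in probability.

Under sampling conditional on $Y$, let $\bar\varphi(y)$ be the centred conditional mean of $\hat\varphi$ given $Y=y$ under $R_n$. Take $t=0$, $u=0$ and all $u_k'$ equal to one component of $\bar\varphi$. Then (A.7) gives $\operatorname{Cov}_{R_n}(\bar\varphi)=O(n^{-0.1})$. The dual holds under sampling conditional on $X$.

Under each scheme, therefore, given the pilot sample, the summands of $\tilde\vartheta$ are independent with average covariance $\Sigma_n+o_P(1)$. After centring they are bounded by $C\log n$. Their average mean is $\int\hat\varphi\,dR_n=\vartheta+O(n^{-0.6})$. Chebyshev's inequality gives $\hat\Sigma-\Sigma_n=o_P(1)$, and Lyapunov's theorem gives (a). $\square$

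PROOF OF (b). Let $\mathcal T$ be the closure in $L^2(P)$ of the functions $\sigma$ in (5.1). Continuous $u_k,u_k'$ yield the same closure. For a gradient $\varphi$ we have

$$E(\varphi\sigma)=\gamma D\big(t,(u_kA_k^\circ),(u_k'B_k^\circ)\big)=t.$$

Thus $|t|^2\le C\,E\sigma^2$, and $\mathbf I$ is positive definite. All gradients have the same projection $\varphi^*$ on $\mathcal T$, the efficient influence function. It has mean zero, and for $c\in\mathbb R^q$

$$E(c^T\varphi^*)^2=\sup_\sigma\frac{(c^Tt)^2}{E\sigma^2}=c^T\mathbf I^{-1}c.$$

For continuous $u_k,u_k'$, the conditional mean of $\sigma^2$ given $Y=y$ is a bounded continuous function of $(y,b_1(y),\dots,b_r(y))$, and dually. By Condition (S), $\int\sigma^2dR_n\to E\sigma^2$. So (A.7) and the Cauchy–Schwarz inequality give

$$c^T\Sigma_nc\ge c^T\mathbf I^{-1}c-o_P(1)\qquad\text{for each }c. \tag{A.8}$$

We next show that $\varphi^*$ is an $L^2(P)$-limit of gradients. Take the windows of Lemma A.4, with derivatives $D^{(j)}$. Let $\mathcal G_j$ consist of the functions $\chi_j\chi_j'\gamma$ for which $\gamma\in\mathcal H$ annihilates the range of $D^{(j)}$. Since

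$$\chi_j\chi_j'\,D^{(j+1)}(t,\alpha,\beta)=D^{(j)}(t,\chi_j\alpha,\chi_j'\beta), \tag{A.9}$$

the spaces $\mathcal G_j$ increase, and a gradient for one window is a gradient for all later ones. Adding elements of $\mathcal G_j$ to its components gives another gradient. As the components of $\varphi-\varphi^*$ are orthogonal to $\mathcal T$, it suffices to prove that every $h\in L^2(P)$ orthogonal to all $\mathcal G_j$ lies in $\mathcal T$.

The range of $D^{(j)}$ is closed by Lemma A.5(b), so it contains $\chi_j\chi_j'hP$. By Lemma A.5(a),

$$hp=\sum_kE_k\,z^Tt_{g(k)}v\,a_kb_k+U+U',\qquad U=\sum_kE_k\dot a_kb_k,\quad U'=\sum_kE_ka_k\dot b_k, \tag{A.10}$$

almost everywhere on $\{\chi_j\chi_j'>0\}$. By (A.9) and Lemma A.5(b), the solution for $j+1$ agrees there with the solution for $j$ up to a trivial direction. Subtracting these directions successively, we obtain one $t$ and measurable $\dot a_k,\dot b_k$ for which (A.10) holds almost everywhere.

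By Conditions (B) and (O), the functions $a_k,b_k,E_k$ and $p$ are bounded and bounded away from zero. By (A.10), $U$ is square integrable on $\Omega_X\times T_j$, where $T_j=\{\max_k|\dot b_k|\le j\}$. Lemma A.3, with $c=\dot a(x)$, shows that $U\in L^2(\mu\otimes\nu)$. Hence $U/p$ is the $L^2(P)$-limit of the functions (5.1) with $t=0$, $u'=0$ and $u_k=(\dot a_k/a_k)\,1\{\max_l|\dot a_l|\le j\}$. Dually $U'/p\in\mathcal T$, and so $h\in\mathcal T$.

Now (A.6) gives $\operatorname{tr}\Sigma_n\le\operatorname{tr}\mathbf I^{-1}+o_P(1)$. Together with (A.8) this yields $\Sigma_n\to\mathbf I^{-1}$ in probability.

Under unconditional sampling $R_n=P$. Approximating the components of $\varphi^*$ by functions $\sigma$ in (A.7), we get $\operatorname{Cov}_P(\hat\varphi,\varphi^*)\to\mathbf I^{-1}$ and hence $\operatorname{Cov}_P(\hat\varphi-\varphi^*)\to0$. Since the pilot has size $o(n)$,

$$\tilde\vartheta-\vartheta=\frac1n\sum_{i=1}^n\varphi^*(X_i,Y_i)+o_P(n^{-1/2}).\qquad\square$$

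**A.5. Proof of Theorem 7.** Two densities which are bounded away from zero and differ uniformly by $O(\delta)$ have squared Hellinger distance $O(\delta^2)$. They are $n$-indistinguishable if $n\delta^2$ is small enough.

(a) Let the identity in Condition (T)(ii) hold with $t\ne0$. Apply linear projections onto the span of the $a_k,z_ia_k$ and onto the span of the $b_k,v_jb_k$ to its two tensor factors. This shows that $\dot a_k,\dot b_k$ may be taken bounded. Replace $\vartheta_g,a_k,b_k$, for $k\in g$, by $\vartheta_g+\varepsilon t$, $a_k-\varepsilon\dot a_k$, $b_k-\varepsilon\dot b_k$, and normalize. For small $\varepsilon$ the result lies in $\mathcal M(r,G)$ by Condition (O), and its density is $p+O(\varepsilon^2)$. Take for $\varepsilon$ a small multiple of $n^{-1/4}$.

(b) The diagonal Padé approximant of the exponential function provides polynomials $f_0,f_1$ of degree $r-1$ with $f_0(0)=f_1(0)=1$ and $e^uf_1(u)-f_0(u)=O(u^{2r-1})$. The densities proportional to $e^{\theta xy}f_1(\theta xy)$ and $f_0(\theta xy)$ thus differ by $O(\theta^{2r-1})$.

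Choose numbers $\xi_{kj}$, $1\le k\le r$, $1\le j<r$, with $\sum_k\xi_{kj}=0$ and $\sum_k\xi_{kj}\xi_{kl}=r\delta_{jl}$. Then

$$1+\sum_{j=1}^{r-1}c_j(\theta xy)^j=\frac1r\sum_{k=1}^r\Big(1+\sum_j\xi_{kj}\theta^{j/2}x^j\Big)\Big(1+\sum_j\xi_{kj}c_j\theta^{j/2}y^j\Big),$$

and all factors are positive for small $\theta>0$. Both densities therefore belong to $\mathcal M(r,1)$, with parameters $\theta$ and $0$. Take for $\theta$ a small multiple of $n^{-1/(4r-2)}$. $\square$
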